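# How Many Dimensions Does Sparse Affine Subspace Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-expressive methods cluster points on affine subspaces by writing each point as a combination of the others, with or without an affine constraint on the coefficients. You, Li, Robinson and Vidal proved that, for $n$ random affine subspaces of dimension $d$, both variants are subspace-preserving once the ambient dimension reaches $n(d+1)$. They left open whether $\ell_1$ regularization needs fewer dimensions. We show that order $d+\log n$ suffices, simultaneously for all well-spread data sets of any size. We also determine the threshold up to a factor $1+o(1)$ as $n\to\infty$, for every growth rate of $d$. Over this class of data the threshold is the same with and without the constraint. For dense samples of unit spheres it is asymptotic to $2d$ when $\log n=o(d)$, and to $\log n/\log\frac{1+\sqrt2}{2}$ when $d=o(\log n)$. On large spheres, in contrast, the constraint reduces the required dimension by an arbitrarily large factor.

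## 1. Introduction

Many data sets consist of groups that each lie on a low-dimensional subspace, and subspace clustering seeks to recover these groups. Given $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, self-expressive methods solve

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\ \ C\in\Omega, \tag{1}$$

and then partition the graph with weights $|c_{ij}|+|c_{ji}|$. The matrix $C$ is *subspace-preserving* if $c_{ij}=0$ whenever $x_i$ and $x_j$ belong to different groups. Sparse subspace clustering (SSC) [4] takes $f(C)=\|C\|_1=\sum|c_{ij}|$ and $\Omega=\{C:\operatorname{diag}C=0\}$. Least squares regression (LSR) [7] takes $f(C)=\|C\|_F^2$ and $\Omega=\mathbb R^{N\times N}$.

**Affine subspace clustering.** When the subspaces miss the origin, as in motion segmentation, one may instead solve

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\ \ \mathbf 1^\top C=\mathbf 1^\top,\ \ C\in\Omega. \tag{2}$$

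You, Li, Robinson and Vidal [14] studied $n$ random affine subspaces of dimensions $d_\ell$. They showed that (2) is subspace-preserving when $D\ge\sum d_\ell+n-1$, and that one more dimension suffices for (1).

**How many dimensions are needed?** These bounds grow linearly in $n$. In the experiments of [14], SSC worked well below them, and the authors suggested that sharper bounds might hold for the $\ell_1$ regularizer. This raises two questions.

> *What is the smallest ambient dimension in which SSC is subspace-preserving on random affine subspaces? Does the affine constraint change it?*

**Contributions.** We consider data in which each group lies in a disc of radius $R$ and surrounds a concentric disc of radius $\rho$.

- We replace $\sum d_\ell+n$ by $O(\max_\ell d_\ell+\log n)$, for both formulations and for a class of regularizers containing $\ell_1$ (Theorem 2). The data may be chosen after the subspaces are drawn.
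- Our main result, Theorem 3, gives an explicit threshold $D^*$ with a matching converse for $\ell_1$. It is the same for (1) and (2).
- We show that restrictions on both the regularizer and the data are unavoidable. The bounds of [14] are exact for LSR, and exact for $\ell_1$ on unrestricted data (Proposition 1).
- For nearly round groups of radius at most one, every data set with distinct points undergoes the transition at $D^*$ (Theorem 4). On large spheres, (2) needs far fewer dimensions than (1) (Proposition 2).

The threshold is the dimension at which the mean width of the data equals a fixed multiple of the distance from the origin to the nearest subspace. Proofs are in Appendix A, and Appendix B discusses earlier work.

## 2. Background

### 2.1. The random affine subspace model

Throughout, $n\ge2$ and $\mathcal A_\ell=w_\ell+\mathcal S_\ell$. Here $\|w_\ell\|=1$, $\mathcal S_\ell$ is a linear subspace of dimension $1\le d_\ell\le d<D$, and $0\notin\mathcal A_\ell$. We write $P_\ell$ for the orthogonal projection onto $\mathcal S_\ell$. The columns of $X$ are partitioned into $n$ clusters, with cluster $\ell$ contained in $\mathcal A_\ell$. Logarithms are natural, and "with high probability" means with probability tending to one as $n\to\infty$.

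**Definition 1 (Random affine subspace model [14]).** The $w_\ell$ are uniform on the unit sphere, the $\mathcal S_\ell$ are uniform on their Grassmannians, and all are independent.

**Theorem 1 ([14]).** *Let $f$ satisfy the enforced block diagonal (EBD) conditions of [7]. In the random model, almost surely, all solutions of (2) are subspace-preserving if $D\ge\sum d_\ell+n-1$. The same holds for (1) if $D\ge\sum d_\ell+n$.*

Since $0\notin\mathcal A_\ell$, some linear functional equals one on $\mathcal A_\ell$. Hence a subspace-preserving matrix that is feasible for (1) is also feasible for (2). We use this fact repeatedly.

### 2.2. Convex geometry and random projections

Let $\mathbb B$ be the unit ball of $\mathbb R^D$. For a nonempty compact set $K$, put $h_K(y)=\max_{x\in K}\langle x,y\rangle$. Its *mean width* is $M(K)=\mathbb E\,h_K(\theta)$, where $\theta$ is uniform on the unit sphere. Define

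$$J_\delta(t)=\frac\delta2\log\frac{\delta}{t^2}+\frac{1-\delta}2\log\frac{1-\delta}{1-t^2},$$

where the first term is zero if $\delta=0$. Relative entropy dominates squared Hellinger distance, so

$$2J_\delta(t)\ge(t-\sqrt\delta)^2+\big(\sqrt{1-t^2}-\sqrt{1-\delta}\big)^2. \tag{3}$$

We use three classical facts.

- **(F1) Alexandrov's inequality** [1]. Let $K$ be compact and convex, and let $F$ be a uniform $m$-dimensional subspace. Then $\mathbb E\operatorname{vol}_m(P_FK)$ is at most the volume of an $m$-dimensional ball of radius $M(K)$. The case $m=D$ is Urysohn's inequality.
- **(F2) Gordon's comparison** [5]. Let $T$ be a nonempty compact subset of the unit sphere. Let $G\in\mathbb R^{m\times D}$, $g\in\mathbb R^m$, $g'\in\mathbb R^D$ and $g_0\in\mathbb R$ be independent and standard Gaussian. Then $\min_{x\in T}\|Gx\|+g_0$ stochastically dominates $\|g\|-h_T(g')$.
- **(F3) Beta tails** [2, Lemma 2.2]. Let $P$ project onto a uniform $d$-dimensional subspace, and let $\theta$ be a unit vector. Then $e^{-DJ_{d/D}(t)}$ bounds $\Pr(\|P\theta\|\ge t)$ if $t\ge\sqrt{d/D}$, and bounds $\Pr(\|P\theta\|\le t)$ if $t\le\sqrt{d/D}$. Conversely, if $D\to\infty$, $d/D\to\delta$ and $\sqrt\delta<t<1$, Stirling's formula applied to the beta density gives $\Pr(\|P\theta\|\ge t)\ge e^{-DJ_\delta(t)-o(D)}$.

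## 3. Affine Subspace Clustering Under a Spread Data Model

This section is deterministic. Define the disc $\mathcal B_\ell(s)=\{w_\ell+u:u\in\mathcal S_\ell,\ \|u\|\le s\}$ and the cylinder

$$\mathcal Z_\ell(s)=\operatorname{conv}(\pm\mathcal B_\ell(s))=\{\mu w_\ell+u:\ |\mu|\le1,\ u\in\mathcal S_\ell,\ \|u\|\le s\}.$$

**Definition 2 (Spread data).** Let $0<\rho<R$. The matrix $X$ is *$(\rho,R)$-spread* if each cluster $\ell$ lies in $\mathcal B_\ell(R)$ and its convex hull contains $\mathcal B_\ell(\rho)$, even after any one point is deleted.

Except when discussing LSR, we take $\Omega=\{C:\operatorname{diag}C=0\}$. Given a partition of the indices, $C^\circ$ denotes $C$ with all entries between different parts set to zero.

**Definition 3 (Quantitative EBD condition).** Let $L\ge1$. A function $f:\Omega\to\mathbb R$ is *$L$-EBD* if, for all $C,C'\in\Omega$ and all partitions,

$$f(C)\ge f(C^\circ)+\|C-C^\circ\|_1,\qquad |f(C)-f(C')|\le L\|C-C'\|_1.$$

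The $\ell_1$ norm is $1$-EBD. The regularizers $\|C\|_1+\gamma\|C\|_F$ and $\|C\|_1+\gamma\|C\|_*$ (see [13]) are $(1+\gamma)$-EBD. Indeed, both added norms are at most $\|C\|_1$, and neither increases under $C\mapsto C^\circ$.

The partition into singletons shows that an $L$-EBD function is coercive, so (1) and (2) have solutions on spread data. We say that *both formulations succeed* if they have the same solutions and all of these are subspace-preserving. We set

$$\sigma=\min\{1,\rho\}/L.$$

### 3.1. A condition for success

**Lemma 1.** *Let $X$ be $(\rho,R)$-spread and $f$ be $L$-EBD. For each $\ell$, let $K_\ell$ be an origin-symmetric convex set containing all clusters other than $\ell$. Both formulations succeed if, for every $\ell$,*

$$\mu w_\ell+u\in K_\ell,\ \ u\in\mathcal S_\ell\quad\Longrightarrow\quad\max\{|\mu|,\|u\|\}<\sigma. \tag{4}$$

Independence requires the span of $\mathcal A_\ell$ to meet the span of the other clusters only at zero. Condition (4) only asks it to meet their symmetric convex hull in a small set.

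### 3.2. Conditions for failure

**Lemma 2.** *Let $f=\|\cdot\|_1$ and let $X$ be $(\rho,R)$-spread. Fix $\ell$, put $q_0=\operatorname{dist}(0,\mathcal A_\ell)$, and suppose that the convex hull of the other clusters contains $r_0\mathbb B$.*

*(a) If $q_0<r_0$ and $w_\ell$ is a point of cluster $\ell$, then each of (1) and (2) has a solution that is not subspace-preserving.*

*(b) Suppose that $\rho\le1$, $0<\zeta<1$ and $\rho(q_0+\zeta)\le(1-\zeta)r_0$. If cluster $\ell$ consists of distinct points of $\mathcal B_\ell(\rho\sqrt{1+\zeta^2/9})$, then no solution of (1) or (2) is subspace-preserving.*

### 3.3. Comparison and discussion

Theorem 1 allows every EBD regularizer and arbitrary data. Its bounds cannot be lowered if either freedom is kept.

**Proposition 1.** *Consider (1) with $D<\sum d_\ell+n$, or (2) with $D<\sum d_\ell+n-1$.*

*(a) If each cluster affinely spans its subspace, the LSR solution is not subspace-preserving.*

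*(b) There is a data matrix, each of whose clusters affinely spans its subspace after any one deletion, for which no $\ell_1$ solution is subspace-preserving.*

## 4. Affine Subspace Clustering Under the Random Model

To verify (4) for all $n$ subspaces, we need an estimate that is accurate at probabilities of order $1/n$. For $\delta=d/D$ and $0<s<\sqrt{1-\delta}$, let

$$p(s)=e^{-DJ_\delta(\sqrt{1-s^2})}=\Big(\frac{s^2}{1-\delta}\Big)^{(D-d)/2}\Big(\frac{1-s^2}{\delta}\Big)^{d/2}.$$

By (F3), this bounds the probability that a random $d$-dimensional subspace passes within distance $s$ of one fixed unit vector. Essentially the same bound holds for hitting any subset of the sphere of mean width $s$.

**Lemma 3.** *Let $\mathcal S$ be a uniform $d$-dimensional subspace and $w$ an independent uniform unit vector. Let $0<s<\sqrt{1-d/D}$ and $p=p(s)$.*

*(a) If $T$ is a compact subset of the unit sphere with $M(T)\le s$, then $\Pr(\mathcal S\cap T\ne\emptyset)\le2p$.*

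*(b) If $K\ni0$ is compact and convex with $M(K)\le s$, then $\Pr((w+\mathcal S)\cap K\neq\emptyset)\le p(1+\log\frac1p)$.*

*(c) Let $0<\sigma\le1$, and let $K\subseteq(1+R)\mathbb B$ be compact, convex and origin-symmetric, with $M(K)+(2+R)/\sqrt D\le\sigma s$. Then (4) fails for $(w,\mathcal S,K)$ with probability at most $p(3+\log\frac1p)\le3\sqrt p$.*

Lemmas 1 and 3 give a bound for all finite values of the parameters.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds in the random model, for all $0<\rho<R$, $L\ge1$ and $0<\nu<1$. If*

$$D\ge C_0\frac{(1+R)^2}{\sigma^2}\Big(d+\log\frac n\nu\Big),$$

*then with probability at least $1-\nu$, both formulations succeed for every $(\rho,R)$-spread $X$ and every $L$-EBD $f$.*

We now identify the exact threshold. For $(\delta,\alpha)\in[0,1)\times[0,\infty)$, let $\tau(\delta,\alpha)$ be the unique $t\in[\sqrt\delta,1)$ with $J_\delta(t)=\alpha$. Put

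$$q(\delta,\alpha)=\sqrt{1-\tau(\delta,\alpha)^2},\qquad r(\delta,\alpha)=\max_{0\le\gamma\le\alpha}\big[\tau(0,\gamma)+R\,\tau(\delta,\alpha-\gamma)\big].$$

At $\delta=d/D$ and $\alpha=(\log n)/D$, the quantity $q$ describes the distance from the origin to the nearest subspace. The quantity $r$ describes the mean width of the union of the discs $\mathcal B_\ell(R)$.

On $\sqrt\delta\le t<1$, the function $J_\delta(t)$ is continuous, strictly increasing in $t$ and strictly decreasing in $\delta$. Hence $\tau$ and $r-\sigma q$ are continuous and strictly increasing in each variable. Also, $r-\sigma q$ equals $-\sigma$ at the origin and is positive for $\delta$ near one. This justifies the next definition.

**Definition 4 (Critical dimension).** $D^*=D^*(d,n;\sigma,R)$ is the unique real number $D>d$ such that

$$r\Big(\frac dD,\frac{\log n}D\Big)=\sigma\,q\Big(\frac dD,\frac{\log n}D\Big).$$

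In the asymptotic statements below, all $d_\ell$ equal $d$, and $d<D$ are arbitrary functions of $n$.

**Lemma 4.** *Fix $\sigma\in(0,1]$, $R>0$ and $\varepsilon\in(0,1)$. There is $\eta\in(0,\sigma)$, depending only on these numbers, such that the following hold with high probability.*

*(a) If $D\ge(1+\varepsilon)D^*$, then (4) holds for every $\ell$, with $\sigma-\eta$ in place of $\sigma$ and with $K_\ell=\operatorname{conv}\bigcup_{\kappa\ne\ell}\mathcal Z_\kappa(R)$.*

*(b) If $D\le(1-\varepsilon)D^*$, then for some $\ell$ the set $\operatorname{conv}\bigcup_{\kappa\ne\ell}\mathcal B_\kappa(R)$ contains $(\sigma\operatorname{dist}(0,\mathcal A_\ell)+\eta)\mathbb B$.*

Combining this with Lemmas 1 and 2 gives the main result.

**Theorem 3 (Sharp threshold).** *Fix $0<\rho<R$, $L\ge1$ and $\varepsilon\in(0,1)$, and let $D^*=D^*(d,n;\sigma,R)$. In the random model the following hold with high probability.*

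*(i) If $D\ge(1+\varepsilon)D^*$, both formulations succeed for every $(\rho,R)$-spread $X$ and every $L$-EBD $f$.*

*(ii) If $L=1$, $f=\|\cdot\|_1$ and $D\le(1-\varepsilon)D^*$, there is a $(\rho,R)$-spread $X$ on which each of (1) and (2) has a solution that is not subspace-preserving.*

The zero set of $r-\sigma q$ is compact and omits the origin (Appendix A.7), so $D^*=\Theta(d+\log n)$. At $\alpha=0$ the defining equation reads $R\sqrt\delta=\sigma\sqrt{1-\delta}$. Therefore

$$D^*\sim\big(1+R^2/\sigma^2\big)\,d\qquad\text{if }\log n=o(d). \tag{5}$$

For fixed $d$, Theorem 1 accommodates about $D/(d+1)$ subspaces. Theorem 3 accommodates exponentially many and gives the best exponent.

## 5. Data on Spheres

The synthetic data of [14] lie on the unit sphere about $w_\ell$ in each subspace. For nearly round clusters, the converse needs no adversarial choice of data.

**Theorem 4.** *Let $f=\|\cdot\|_1$, fix $R\in(0,1]$ and $\varepsilon\in(0,1)$, and put $D^*=D^*(d,n;R,R)$. There is $\rho<R$ such that, with high probability, the following hold for every $(\rho,R)$-spread $X$ with distinct columns.*

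*(i) If $D\ge(1+\varepsilon)D^*$, both formulations succeed.*

*(ii) If $D\le(1-\varepsilon)D^*$, no solution of (1) or (2) is subspace-preserving.*

For $d\ge2$, this covers $C^d\log n$ or more uniform samples from each sphere, with $C=C(\rho/R)$. Indeed, cover each sphere by $e^{O(d)}$ caps of angular diameter $\arccos(\rho/R)$. With high probability every cap receives two points, and then $X$ is spread.

Take $R=1$ and $\delta=0$. The function $\tau(0,\gamma)=\sqrt{1-e^{-2\gamma}}$ is concave, so $r=2\sqrt{1-e^{-\alpha}}$, while $q=e^{-\alpha}$. They agree when $e^{-\alpha}=2\sqrt2-2$. Together with (5), this gives

$$D^*\sim 2d\ \ \text{ if }\log n=o(d),\qquad D^*\sim\frac{\log n}{\log\frac{1+\sqrt2}2}\approx5.31\log n\ \ \text{ if }d=o(\log n).$$

On large spheres the two formulations behave differently.

**Proposition 2.** *Let $f=\|\cdot\|_1$, and fix $d\ge2$ and $R\ge100$. Consider the $(R-0.1,R)$-spread matrices with distinct columns in which every point is at distance exactly $R$ from its $w_\ell$. With high probability the following hold for all such matrices.*

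*(a) If $D\ge5\log n/\log(R/5)$, every solution of (2) is subspace-preserving.*

*(b) If $D\le\log n$, no solution of (1) is subspace-preserving.*

The ratio of these two dimensions is $\frac15\log(R/5)$, which is unbounded in $R$.

## 6. Conclusion

On spread data from random affine subspaces, $\ell_1$ self-expression needs $\Theta(d+\log n)$ dimensions, and Definition 4 gives the leading constant. The affine constraint leaves this uniform threshold unchanged, although it can help greatly on particular data.

Like Theorem 1, our results concern subspace preservation for noiseless data and do not address connectivity within clusters. The sharp constant is asymptotic in $n$. It also requires a fixed ratio $\rho/R$, and hence a number of points exponential in $d$. Theorem 2 has neither restriction.

## Appendix A. Proofs

### A.1. Technical lemmas

For $f=\|\cdot\|_1$, both problems separate over the columns of $C$. The linear programming dual for column $j$ of (2) maximizes $\varphi(x_j)$ over affine functions $\varphi(x)=v_0+\langle v,x\rangle$ satisfying $|\varphi(x_i)|\le1$ for all $i\neq j$. The dual for (1) is the same with $v_0=0$.

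**Lemma 5.** *Let $X$ be $(\rho,R)$-spread, let cluster $\ell$ consist of distinct points of $\mathcal B_\ell(\rho')$, and let $x_j$ be a vertex of its convex hull. Let $c$ represent $x_j$ by the other points of this cluster. Suppose that $\varphi=v_0+\langle v,\cdot\rangle$ satisfies $|\varphi|\le1$ at those points and $\varphi(x_j)=\|c\|_1$. Put $b=\varphi(w_\ell)$. Then*

$$\|P_\ell v\|\le1/\rho,\qquad|b|\le\rho'/\rho-1.$$

*If moreover $x_j$ maximizes $\langle u,\cdot\rangle$ over the cluster, for a unit vector $u\in\mathcal S_\ell$, then*

$$1\le|b|+\sqrt{(\rho'/\rho)^2-1}+\rho\langle v,u\rangle. \tag{6}$$

*Proof.* We have $|\varphi|\le1$ on $\mathcal B_\ell(\rho)$, which gives the first bound.

The entries of $c$ sum to one. Since $x_j$ is a vertex, some $c_i$ is negative. The equality $\sum_k c_k\varphi(x_k)=\|c\|_1$ then forces $\varphi(x_i)=-1$. As $\varphi(x_j)\ge1$, we get $1\le\pm b+\rho'/\rho$ for both signs.

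Finally, $a=x_j-w_\ell$ satisfies $\langle a,u\rangle\ge\rho$, so $\|a-\rho u\|^2\le\rho'^2-\rho^2$. Inserting this in $1\le b+\langle P_\ell v,a\rangle$ gives (6). ∎

**Lemma 6.** *Fix $(\delta,\alpha)\in[0,1)\times[0,\infty)$ and $\eta>0$. Write $r=r(\delta,\alpha)$ and $q=q(\delta,\alpha)$. The following hold with high probability.*

*(a) If $D\to\infty$, $d/D\to\delta$ and $(\log n)/D\to\alpha$, then $M(\bigcup_\kappa\mathcal Z_\kappa(R))\le r+\eta$.*

*(b) If $d/D\ge\delta$, $(\log n)/D\ge\alpha$ and $\eta<r$, then some $\ell$ satisfies*

$$\operatorname{dist}(0,\mathcal A_\ell)\le q+\eta\quad\text{and}\quad\operatorname{conv}\bigcup_{\kappa\ne\ell}\mathcal B_\kappa(R)\supseteq(r-\eta)\mathbb B.$$

*Proof.* (a) Fix a unit vector $\theta$. The support function of $\mathcal Z_\kappa(R)$ at $\theta$ is $|\langle w_\kappa,\theta\rangle|+R\|P_\kappa\theta\|$. By (F3) and independence, it is stochastically dominated by

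$$\tau(1/D,E_1/D)+R\,\tau(d/D,E_2/D),$$

where $E_1,E_2$ are independent standard exponential variables.

By uniform continuity there is $\zeta>0$ such that, for large $n$, this expression is at most $r+\eta/2$ whenever $E_1+E_2\le y:=(\alpha+\zeta)D$. So the maximum over $\kappa$ exceeds $r+\eta/2$ with probability at most $n(1+y)e^{-y}=o(1)$. This maximum never exceeds $1+R$. Averaging over $\theta$ gives $\mathbb E(M-r-\eta/2)_+=o(1)$, and Markov's inequality proves (a).

(b) The support function of $\mathcal B_\kappa(R)$ is $H_\kappa(\theta)=\langle w_\kappa,\theta\rangle+R\|P_\kappa\theta\|$, which is $(1+R)$-Lipschitz. Take a net of the unit sphere with mesh $\eta/(2+2R)$ and size $e^{O(D)}$. Split the indices into two halves. Every $\ell$ lies outside one half, so it suffices to prove two claims:

- For every net point $\theta$, each half contains a $\kappa$ with $H_\kappa(\theta)\ge r-\eta/2$.
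- Some $\ell$ has $\operatorname{dist}(0,\mathcal A_\ell)\le q+\eta$.

Passing to subsequences, we may assume that $D$ and $d$ are constant or that $D\to\infty$. In the first case there are finitely many events, each of fixed positive probability for a single index, and both claims follow.

Suppose that $D\to\infty$. Replace each $\mathcal S_\kappa$ by a uniform subspace of it of dimension $\max\{1,\lceil\delta D\rceil\}$. This makes both claims harder, so we may assume $d/D\to\delta$. By (F3) and (3), for fixed $\gamma\ge0$ and $\zeta>0$ there is $c>0$ such that, for large $D$,

$$\Pr\big(\|P_\kappa\theta\|\ge\tau(\delta,\gamma)-\zeta\big)\ge\begin{cases}1-e^{-cD},&\gamma=0,\\ e^{-(\gamma-c)D},&\gamma>0.\end{cases} \tag{7}$$

By symmetry, the same bounds hold for $\Pr(\langle w_\kappa,\theta\rangle\ge\tau(0,\gamma)-\zeta)$.

Apply these two estimates at a maximizer in the definition of $r$, with $\zeta=\eta/(2+2R)$. Let $\pi_0=\Pr(H_\kappa(\theta)\ge r-\eta/2)$. For some $c'>0$, we obtain $\pi_0\ge1-e^{-c'D}$ if $\alpha=0$, and $\pi_0\ge e^{-(\alpha-c')D}$ if $\alpha>0$. Since $n\to\infty$ and $n\ge e^{\alpha D}$, in both cases $(1-\pi_0)^{\lfloor n/2\rfloor}=e^{-\omega(D)}$. A union bound over the net proves the first claim.

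For the second claim, $\operatorname{dist}(0,\mathcal A_\ell)^2=1-\|P_\ell w_\ell\|^2$. Apply (7), with $\gamma=\alpha$ and $\zeta$ small, to the $n$ independent variables $\|P_\ell w_\ell\|$. ∎

### A.2. Proof of Lemma 1

Let $C$ be feasible for (1) and not subspace-preserving, and form $C^\circ$ using the clusters. For $x_j$ in cluster $\ell$, put $\gamma_j=\|c_j-c_j^\circ\|_1$. Then

$$z_j:=X(c_j-c_j^\circ)=x_j-Xc_j^\circ\in\gamma_jK_\ell\cap\operatorname{span}\mathcal A_\ell .$$

If $\gamma_j>0$, condition (4) gives $z_j/\gamma_j\in t\mathcal Z_\ell(\rho)$ for some $0\le t<1/L$. The cylinder $\mathcal Z_\ell(\rho)$ lies in the symmetric convex hull of cluster $\ell$ with $x_j$ deleted. Thus $z_j=Xy_j$, where $y_j$ is supported on those points and $\|y_j\|_1<\gamma_j/L$. If $\gamma_j=0$, take $y_j=0$.

Let $Y=[y_1,\dots,y_N]$. The matrix $C^\circ+Y$ is subspace-preserving and feasible for (1), hence for (2). Moreover,

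$$f(C^\circ+Y)\le f(C^\circ)+L\|Y\|_1<f(C^\circ)+\|C-C^\circ\|_1\le f(C).$$

So the solutions of either problem are exactly the minimizers of $f$ over the feasible subspace-preserving matrices. ∎

### A.3. Proof of Lemma 2

(a) The point $y\in\mathcal A_\ell$ nearest the origin is a convex combination of points from other clusters. For small $t>0$ we can write $w_\ell=ty+(1-t)y'$ with $y'\in\mathcal B_\ell(\rho)$. This expresses the data point $w_\ell$ as a convex combination of other data points, with weight $t$ on other clusters. Every feasible column of (2) has $\ell_1$ norm at least one, so this column is optimal.

If all solutions of (1) were subspace-preserving, the two problems would have the same optimal value. The solution of (2) just found would then solve (1), a contradiction.

(b) Let $t=\|P_\ell w_\ell\|=\sqrt{1-q_0^2}$, and choose a unit vector $u\in\mathcal S_\ell$ with $\langle u,w_\ell\rangle=t$. Then $\|u-tw_\ell\|=q_0$. Let $x_j$ be a vertex of the convex hull of cluster $\ell$ that maximizes $\langle u,\cdot\rangle$.

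Suppose that column $j$ of either problem has a subspace-preserving optimum, and let $\varphi$ be dual optimal. Lemma 5 gives

$$|b|\le\zeta^2/18,\qquad 1\le|b|+\zeta/3+\rho\langle v,u\rangle.$$

Since $|\varphi|\le1$ on $r_0\mathbb B$, we also have $|v_0|+r_0\|v\|\le1$. Put $\mu=(1-\zeta)t$. Then

$$\begin{aligned}\rho\langle v,u\rangle&=\rho\langle v,u-\mu w_\ell\rangle+\rho\mu(b-v_0)\\&\le\rho(q_0+\zeta)\|v\|+|b|+(1-\zeta)|v_0|\\&\le1-\zeta+|b|.\end{aligned}$$

Hence $\zeta\le\zeta/3+\zeta^2/9$, which is false. ∎

### A.4. Proof of Proposition 1

Let $Y=X$ for (1), and let $Y$ be $X$ with a row of ones appended for (2). Let $\mathcal Y_\ell$ be the corresponding copy of $\mathcal A_\ell$. Its span has dimension $d_\ell+1$, and $Y$ has fewer than $\sum(d_\ell+1)$ rows.

(a) The solution $Y^\dagger Y$ is the orthogonal projection onto the row space of $Y$. If it were block diagonal, this row space would be the direct sum of the row spaces of the clusters. Then $Y$ would have rank $\sum(d_\ell+1)$, which is impossible.

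(b) For some $\ell$, a nonzero $z\in\operatorname{span}\mathcal Y_\ell$ lies in the sum of the other spans. Fix any admissible choice of the other clusters, so that $z$ is a fixed linear combination of their points.

Choose $y\in\mathcal Y_\ell$ not parallel to $z$, and write $z=\mu y+u$ with $u\neq0$ in the direction space of $\mathcal Y_\ell$. Choose a finite subset $Q$ of that direction space which contains $0$, has $u$ as a vertex of its convex hull, and affinely spans after any one deletion. Let cluster $\ell$ be $y+tQ$, with $t>0$.

The least cost of representing $y+tu$ within its cluster exceeds one and does not depend on $t$. The representation $y+tu=(1-t\mu)y+tz$ costs $1+O(t)$, which is smaller for small $t$. ∎

### A.5. Proof of Lemma 3

Write $m=D-d$ and $\delta=d/D$.

(a) Realize $\mathcal S$ as $\ker G$. For $\lambda>0$, apply (F2) to the decreasing function $y\mapsto e^{-\lambda y}$. Since $\min_T\|Gx\|=0$ when $\mathcal S$ meets $T$,

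$$\Pr(\mathcal S\cap T\neq\emptyset)\le\mathbb Ee^{-\lambda\|g\|}\cdot e^{-\lambda^2/2}\,\mathbb Ee^{\lambda h_T(g')}. \tag{8}$$

Because $T$ lies on the unit sphere, completing the square gives

$$\begin{aligned}e^{-\lambda^2/2}\,\mathbb Ee^{\lambda h_T(g')}&=(2\pi)^{-D/2}\int_{\mathbb R^D} e^{-\operatorname{dist}(y,\lambda T)^2/2}\,dy\\&=(2\pi)^{-D/2}\int_0^\infty\operatorname{vol}(\lambda T+t\mathbb B)\,te^{-t^2/2}\,dt.\end{aligned}$$

By Urysohn's inequality for the convex hull, $\operatorname{vol}(\lambda T+t\mathbb B)\le\operatorname{vol}((\lambda s+t)\mathbb B)$. So the integral can only increase when $\lambda T$ is replaced by $\lambda s\mathbb B$. For $b>1$, the Cauchy–Schwarz inequality gives

$$(\|y\|-\lambda s)_+^2\ge\frac{\|y\|^2}{b^2}-\frac{\lambda^2s^2}{b^2-1}.$$

Therefore

$$e^{-\lambda^2/2}\,\mathbb Ee^{\lambda h_T(g')}\le b^D\exp\frac{\lambda^2s^2}{2(b^2-1)}. \tag{9}$$

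Next, $\|g\|$ has density $c_my^{m-1}e^{-y^2/2}$, where $c_m=2^{1-m/2}/\Gamma(m/2)$. The duplication formula gives $c_m\Gamma(m)=\mathbb E|g_0|^m$. This is at most $2(m/e)^{m/2}$, because $|y|^m\le(\sqrt m/e)^me^{\sqrt m|y|}$. For $a>0$, the inequality $-y^2/2\le a^2/2-ay$ now gives

$$\mathbb Ee^{-\lambda\|g\|}\le2(m/e)^{m/2}e^{a^2/2}(\lambda+a)^{-m}. \tag{10}$$

Choose

$$b^2=\frac{1-s^2}\delta>1,\qquad a=\frac{s\sqrt D}b,\qquad\lambda=\frac{\sqrt D\,(b^2-1)}{sb}.$$

Then $\lambda+a=m/a$ and $a^2+\lambda^2s^2/(b^2-1)=m$. By (8)–(10), the probability is at most

$$2\Big(\frac{a^2}m\Big)^{m/2}b^D=2\Big(\frac{s^2}{1-\delta}\Big)^{m/2}b^d=2p.$$

(b) Let $F=\mathcal S^\perp$ and $\xi=\|P_Fw\|$. The event in question is $P_Fw\in P_FK$. The variable $\xi$ is independent of $F$, and given both, $P_Fw$ is uniform on the sphere of radius $\xi$ in $F$.

Since $P_FK$ is convex and contains $0$, the conditional probability of the event is at most $\operatorname{vol}_m(P_FK)/\operatorname{vol}_m(\xi\mathbb B\cap F)$. Averaging over $F$ and using (F1), the probability is at most $\mathbb E\min\{1,(s/\xi)^m\}$.

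For every $t\ge s$ we have $\Pr(\xi\le t)\le p\,(t/s)^m$. If $t<\sqrt{1-\delta}$, this follows from (F3) and the formula for $p(t)$. Otherwise the right side is at least $((1-s^2)/\delta)^{d/2}\ge1$. Thus

$$\mathbb E\min\{1,(s/\xi)^m\}\le\int_0^1\min\{1,p/y\}\,dy=p\Big(1+\log\frac1p\Big).$$

(c) Let $\mu w+u\in K$ with $u\in\mathcal S$. If $|\mu|\ge\sigma$, then $w+\mathcal S$ meets $K/\sigma$, and (b) applies.

If $\|u\|\ge\sigma$, scale the point toward the origin until $\|u\|=\sigma$. Then $|\mu|\le2+R$, so $\mathcal S$ meets the set $T$ of unit vectors in $\sigma^{-1}(K+(2+R)[-w,w])$. Since $\mathbb E|\langle w,\theta\rangle|\le D^{-1/2}$, this set is empty or has $M(T)\le s$. Part (a) applies conditionally on $w$.

Adding the two bounds gives the first estimate. The second follows from $3+y\le3e^{y/2}$ for $y\ge0$. ∎

### A.6. Proof of Theorem 2

Enlarge each $\mathcal S_\ell$ to dimension $d$ by adding independent uniform directions, and put $K_\ell=\operatorname{conv}\bigcup_{\kappa\ne\ell}\mathcal Z_\kappa(R)$. Condition (4) for the enlarged subspaces implies it for the original ones.

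The function $g'\mapsto|\langle w_\kappa,g'\rangle|+R\|P_\kappa g'\|$ is $(1+R)$-Lipschitz and has Gaussian mean at most $(1+R)\sqrt d$. Gaussian concentration and $\mathbb E\|g'\|\ge\sqrt{D/2}$ give, for every arrangement,

$$\sqrt D\,M(K_\ell)\le W:=\sqrt2\,(1+R)\big(\sqrt d+\sqrt{2\log n}\big).$$

Set $s=(W+2+R)/(\sigma\sqrt D)$. For a large absolute constant $C_0$, the hypothesis implies

$$\sqrt{D-d}-s\sqrt D\ge2\sqrt{\log(3n/\nu)}.$$

The set $K_\ell$ is independent of $(w_\ell,\mathcal S_\ell)$. By Lemma 3(c) and (3), condition (4) fails for some $\ell$ with probability at most

$$3n\exp\big(-\tfrac14(\sqrt{D-d}-s\sqrt D)^2\big)\le\nu.$$

This event involves neither $X$ nor $f$, so Lemma 1 completes the proof. ∎

### A.7. Proof of Lemma 4

Let $\Delta=r-\sigma q$, and let $\Lambda$ be its zero set. Since $r\ge R\tau$, on $\Lambda$ we have

$$\max\{\sqrt\delta,\sqrt{1-e^{-2\alpha}}\}\le\tau(\delta,\alpha)\le\frac{\sigma}{\sqrt{\sigma^2+R^2}}<1.$$

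So $\Lambda$ is compact. It omits the origin because $\Delta(0,0)=-\sigma$.

Decreasing $\varepsilon$ only strengthens the lemma, so we may assume that $\delta<1$ on $\Lambda/(1-\varepsilon)$. By compactness and strict monotonicity, there is $\eta\in(0,\sigma)$ such that

$$\Delta\le-4\eta\ \text{ on }\Lambda/(1+\varepsilon),\qquad\Delta\ge4\eta\ \text{ on }\Lambda/(1-\varepsilon/2).$$

It suffices to argue along subsequences on which $(d,\log n)/D^*$ converges to some $(\delta^*,\alpha^*)\in\Lambda$.

(a) Since $\Lambda$ is bounded, $D\ge D^*\to\infty$. Pass to a further subsequence on which $(d,\log n)/D\to(\delta,\alpha)$. This limit is coordinatewise at most $(\delta^*,\alpha^*)/(1+\varepsilon)$, so $r+4\eta\le\sigma q$ there.

Put $s=q-\eta>0$. If $M(K_\ell)\le r+\eta$ and $n$ is large, then

$$M(K_\ell)+\frac{2+R}{\sqrt D}\le r+2\eta\le\sigma q-2\eta\le(\sigma-\eta)s.$$

Also $s<q\le\sqrt{1-\delta}$, so $J_\delta(\sqrt{1-s^2})>\alpha$. Hence $p=p(s)$ satisfies $np(3+\log\frac1p)\to0$.

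Apply Lemma 3(c) conditionally on $K_\ell$, with $\sigma-\eta$ in place of $\sigma$, and sum over $\ell$. With high probability, the required condition holds for every $\ell$ with $M(K_\ell)\le r+\eta$. By Lemma 6(a), with high probability all $\ell$ satisfy this inequality.

(b) Put $(\delta,\alpha)=(\delta^*,\alpha^*)/(1-\varepsilon/2)$. For large $n$ we have $d/D\ge\delta$ and $(\log n)/D\ge\alpha$. Also $r\ge\sigma q+4\eta$ at $(\delta,\alpha)$. Lemma 6(b) provides an index $\ell$ and a ball of radius

$$r-\eta\ge\sigma(q+\eta)+\eta\ge\sigma\operatorname{dist}(0,\mathcal A_\ell)+\eta.\qquad∎$$

### A.8. Proofs of Theorems 3 and 4

Theorem 3(i) follows from Lemmas 4(a) and 1.

For Theorem 3(ii), take $\eta$ and $\ell$ from Lemma 4(b), and put $q_0=\operatorname{dist}(0,\mathcal A_\ell)\le1$. For $\kappa\ne\ell$, let cluster $\kappa$ be a finite net of $\mathcal B_\kappa(R)$. Take it fine enough to be spread and to have $\mathcal B_\kappa(R-\eta/2)$ in its convex hull. Support functions drop by at most $\eta/2$, so the convex hull of these clusters contains $r_0\mathbb B$, where $r_0=\sigma q_0+\eta/2$.

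If $\rho>1$, then $\sigma=1$. Choose a spread cluster $\ell$ containing $w_\ell$ and apply Lemma 2(a).

If $\rho\le1$, then $\sigma=\rho$, and $\zeta=\eta/5$ satisfies

$$\rho(q_0+\zeta)\le(1-\zeta)(\rho q_0+\eta/2). \tag{11}$$

Let cluster $\ell$ be a sufficiently fine net of $\mathcal B_\ell(\min\{R,\rho\sqrt{1+\zeta^2/9}\})$, and apply Lemma 2(b). This proves Theorem 3.

For Theorem 4, take $\eta$ from Lemma 4 with $\sigma=R$, and put $\zeta=\eta/5$. Choose $\rho<R$ with $R-\rho\le\eta/2$ and $R\le\rho\sqrt{1+\zeta^2/9}$. Since $\rho\ge R-\eta$, Lemmas 4(a) and 1 give (i).

For (ii), take $\ell$ from Lemma 4(b). For every spread $X$, the convex hull of the other clusters contains $(\rho q_0+\eta/2)\mathbb B$. By (11), Lemma 2(b) applies. ∎

### A.9. Proof of Proposition 2

Write $\rho=R-0.1$. Every data point is a vertex of the convex hull of its cluster.

(a) For $\kappa\ne\ell$, let $T$ be the set of unit vectors $x$ with $\|P_\kappa x\|\ge1-2.2/R$. These satisfy $\|x-P_\kappa x\|^2\le4.4/R$. For large $n$, therefore,

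$$M(T)\le\sqrt{d/D}+\sqrt{4.4/R}\le\sqrt{5/R}.$$

By Lemma 3(a), $\mathcal S_\ell$ meets $T$ with probability at most $(5/R)^{D/2}e^{o(D)}$. Since $n^2\le(R/5)^{2D/5}$, with high probability this happens for no pair $(\kappa,\ell)$.

For $x_j$ in cluster $\ell$, take a dual optimum of the problem restricted to that cluster. We may write it as $\varphi(x)=b+\langle v,x-w_\ell\rangle$ with $v\in\mathcal S_\ell$. By Lemma 5, every point $y$ of another cluster $\kappa$ satisfies

$$|\varphi(y)|\le|b|+2\|v\|+R\|P_\kappa v\|<\frac{0.1+2+R-2.2}\rho=1.$$

Hence every feasible column $c$ of (2) has $\|c\|_1\ge\sum_i c_i\varphi(x_i)=\varphi(x_j)$, with strict inequality if it uses another cluster. The value $\varphi(x_j)$ is attained within the cluster, which proves (a).

(b) Apply Lemma 6(b) with $\delta=0$, $\alpha=1$ and $\eta=0.01$. Here $q=1/e$ and $r\ge R\sqrt{1-e^{-2}}>0.929R$. So some $\ell$ has $q_0<0.4$, and the convex hull of the other clusters contains $0.9R\,\mathbb B$.

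Choose $u$, $t$ and $x_j$ as in the proof of Lemma 2(b). Suppose that column $j$ of (1) has a subspace-preserving optimum. A dual optimum has $v_0=0$ and $\|v\|\le1/(0.9R)$, and Lemma 5 gives $\rho|b|\le0.1$. Therefore

$$\rho\langle v,u\rangle=\rho\langle v,u-tw_\ell\rangle+\rho tb\le0.45+0.1.$$

Now (6) gives $1\le0.002+0.05+0.55$, a contradiction. ∎

## Appendix B. Comparison with Existing Results

### B.1. Affine subspaces

The closest result is Theorem 1, from [14]. We know of no earlier threshold for (1) or (2) in this random model below the independence bound. The tightness for LSR in Proposition 1(a) was observed numerically in [14].

Li, You and Vidal [6] give deterministic conditions for affine SSC beyond independence, without a bound in a random model. Lemma 2(a) rests on their observation that convex representations of interior points are optimal for (2). Algebraic methods [11] handle generic affine subspaces whenever $D>d$, but their cost is exponential in general.

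### B.2. Linear subspaces

Soltanolkotabi and Candès [9] treat random linear subspaces with $kd+1$ uniform unit vectors on each. They obtain the sufficient condition $D\gtrsim d\log N/\log k$ for $k$ between a constant and $e^{d/2}$. Their model does not include affine offsets, and their bound depends on $N$. Theorem 3 is uniform over the data, independent of $N$, and two-sided.

The exchange argument in Lemma 1 follows the approach of Elhamifar and Vidal [4]. Related deterministic conditions for all vectors of a linear subspace appear in [8].

### B.3. Probabilistic tools

Lemma 3(a) is a form of Gordon's escape theorem [5] with an explicit large-deviation exponent. Inequality (8) is taken from Stojnic [10], who used it for sparse recovery. The integral that follows it is the Wills functional, whose Gaussian interpretation is due to Vitale [12]. We combine these with Urysohn's inequality to obtain a bound that depends only on the mean width. Lemma 6(b) follows the idea of Dyer, Füredi and McDiarmid [3] that a large-deviation rate governs the convex hull of exponentially many random points.

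## References

1. S. Artstein-Avidan, A. Giannopoulos and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.
2. S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
3. M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3, 1992.
4. E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI* 35, 2013.
5. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, LNM 1317, 1988.
6. C.-G. Li, C. You and R. Vidal. On geometric analysis of affine sparse subspace clustering. *IEEE JSTSP* 12, 2018.
7. C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang and S. Yan. Robust and efficient subspace segmentation via least squares regression. *ECCV*, 2012.
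8. D. P. Robinson, R. Vidal and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091.
9. M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics* 40, 2012.
10. M. Stojnic. Random linear systems with sparse solutions – asymptotics and large deviations. arXiv:1612.06361.
11. M. C. Tsakiris and R. Vidal. Algebraic clustering of affine subspaces. *IEEE TPAMI* 40, 2018.
12. R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability* 24, 1996.
13. Y.-X. Wang, H. Xu and C. Leng. Provable subspace clustering: when LRR meets SSC. *NeurIPS*, 2013.
14. C. You, C.-G. Li, D. P. Robinson and R. Vidal. Is an affine constraint needed for affine subspace clustering? *ICCV*, 2019; arXiv:2005.03888.
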